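# Safe One-Bit Null Space Learning from an Arbitrary Memoryless Primary User

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a MIMO Secondary User (SU) needs no model of the Primary User's (PU) receiver in order to exploit the null space of the interference channel, and that it can protect the PU while it learns. The SU has $n$ antennas, and the channel is static with known rank $r<n$. In each cycle the SU overhears one acknowledgment bit, whose law is an unknown function of the interference received in that cycle. This function is memoryless and time-invariant, but it need not be monotone or continuous. The SU knows a starting power at which the acknowledgment probability is at least $p\ge 1/2$.

We present an algorithm which, with any fixed confidence, keeps this probability at least $p-\delta$ in every cycle. Given a power limit of $P\ge1/\delta$ times the starting power, it brings every null space dimension to within a factor $O(nr\ln P/\delta)$ of the limit, using $O(nr^2\ln^3P/\delta^2)$ single-beam cycles. For $2\le r\le n/2$, $\delta\le1/8$ and $P$ above a fixed polynomial in $n/\delta$, this number is minimax optimal up to an absolute constant. The lower bound holds even for algorithms that know the PU's response and do not protect it.

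If the PU's response also has a finite dynamic range $\Lambda$, an iterated version recovers the null space to accuracy $\epsilon$, using power polynomial in $1/\epsilon$. For the same $r$ and $\delta$, for $\Lambda$ above a fixed polynomial in $n/\delta$, and for $e^{-\Lambda}\le\epsilon\le1/\Lambda$, the minimax number of cycles is $\Theta(nr^2\ln^2\Lambda\,\ln(1/\epsilon)/\delta^2)$.

## I. Introduction

In underlay Cognitive Radio (CR), an SU with several antennas can share the PU's band by steering its signal into the null space of the interference channel $\mathbf H$ [3]. The difficulty is that a legacy PU neither measures $\mathbf H$ nor reports it. Noam and Goldsmith showed that the SU can nevertheless find the null space by watching the PU react to interference [2]. Their One-Bit Null Space Learning Algorithm (OBNSLA) [1] needs only to know whether $\|\mathbf H\mathbf x\|$ went up or down from one transmitted signal $\mathbf x$ to the next.

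Two obstacles to this program are identified in [1]. The first is that the bit must be an exact comparison of two values of one fixed quadratic form. Noam and Goldsmith point out that their algorithm fails when the PU adapts its decoding matrix to the SU's signal, and they leave the analysis of quantized and noisy observations open. The second obstacle is that the learning signals themselves harm the PU. In [1], protection during learning is delegated to a separate mechanism.

Later work improved the learning under specified observation models. Xu and Zhang [4], [5] estimated $\mathbf H^*\mathbf H$ from exact energy comparisons by a cutting plane method. Gopalakrishnan and Sidiropoulos [6] learned beamformers from threshold tests on quadratic forms. Chi and Fu [7] recovered a subspace from random energy comparisons with bit flips. Tsakmalis et al. [8] learned a linear interference constraint from acknowledgments while controlling the probability of violating it. All of these rely on a linear or quadratic description of what the receiver measures.

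In statistics, an unknown function of $\mathbf H\mathbf x$ is called a multi-index model [9]. Hristache et al. [10] introduced the idea of stretching a smoothing window along the directions that appear irrelevant. The closest result on unknown response functions that we know of is due to Diakonikolas et al. [11], who reduce the dimension of such models with $\mathrm{poly}(n/\epsilon)$ queries under regularity conditions. Chen et al. [12] recently studied the estimation of first-order information from noisy comparisons. These works do not constrain the harm done by the queries.

This paper makes two contributions. The first is the Black-Box Null Space Learning Algorithm (BBNSLA), which removes both obstacles for every memoryless, time-invariant PU, given a harmless starting power. The second is a converse. For single-beam transmission, $2\le r\le n/2$, and the parameter ranges of Corollary 6, it matches the algorithm simultaneously in the number of antennas, the rank, the power and the protection level. In this regime, neither ignorance of the PU's receiver nor the duty to protect it changes the order of the worst-case learning time.

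Several ingredients are borrowed. Refitting a Gaussian law to accepted samples is the principle of Gaussian adaptation [13] and of covariance matrix adaptation [14]. Our refitting step is randomized so that it becomes a data augmentation step in the sense of Tanner and Wong [15]. The fact that a Markov kernel preserves a bound on the density relative to an invariant measure is the warm start argument of convex body sampling [16], [17]. Absorbing a small shift into sampling noise, at a cost in Rényi divergence, is familiar from [18]. The converse combines the Bayesian Fisher information of Van Trees [19] with Hardy's inequality.

## II. The Black-Box Null Space Learning Problem

The SU has $n$ transmit antennas. The channel $\mathbf H$ is fixed and has known rank $r$, where $1\le r<n$. Its null space $\mathcal N(\mathbf H)$ has dimension $k=n-r$. We write $\mathbf\Pi$ for the orthogonal projection onto $\mathcal N(\mathbf H)^\perp$, and $\mathbf\Pi^\perp=\mathbf I-\mathbf\Pi$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

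Time is divided into transmission cycles (TCs). In each TC the SU transmits on $\nu$ beams, which are the columns of a matrix $\mathbf X\in\mathbb C^{n\times\nu}$, and it observes a bit $b$. The signals of [1] correspond to $\nu=1$. We call $b=1$ an ACK.

*Response Constraint (RC) on the bit $b$:* There is a measurable function $a$ with values in $[0,1]$, unknown to the SU, such that in every TC
$$\Pr(b=1\mid \mathbf X,\text{ all earlier signals and bits})=a(\mathbf H\mathbf X).\tag{1}$$

The RC says that the PU is affected only by the interference that reaches it in the current TC. It covers the following cases and their combinations.

- *Adaptive receivers.* Let the PU have direct channel $\mathbf g$ and noise power $\sigma^2$, and let it recompute its MMSE combiner in each TC. Its Signal to Interference plus Noise Ratio (SINR) is $\mathbf g^*(\sigma^2\mathbf I+\mathbf H\mathbf X\mathbf X^*\mathbf H^*)^{-1}\mathbf g$, and any bit derived from this satisfies (1).
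- *Quantization, fading and noise.* The SINR may be coarsely quantized. The direct channel, the decoding errors and the SU's listening errors may be random and i.i.d. across TCs.
- *Several PUs.* Their channels are stacked in $\mathbf H$, and $b=1$ when all of them acknowledge.
- *Comparisons.* Following each signal $\mathbf x$ by a fixed reference $\mathbf x_0$ turns the observation of [1] into the indicator of $\|\mathbf H\mathbf x\|\le\|\mathbf H\mathbf x_0\|$, at two TCs per bit.

For $\mathbf K\succ\mathbf 0$, define the ACK probability
$$F(\mathbf K)=\mathbb E\,a(\mathbf H\mathbf X),\qquad\text{the columns of }\mathbf X\text{ being i.i.d. }\mathcal{CN}(\mathbf 0,\mathbf K).\tag{2}$$
It depends on $\mathbf K$ only through $\mathbf\Pi\mathbf K\mathbf\Pi$. To protect the PU from the first TC on, the SU must know some harmless power. We take that power as the unit.

*Starting Condition (SC):* For some $p\ge1/2$, we have $F(\mathbf K)\ge p$ whenever $\mathbf 0\prec\mathbf K\preceq\mathbf I$.

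The SU need not know $p$. Nondegenerate Gaussian laws have the same null sets, so the SC implies that $F(\mathbf K)>0$ for all $\mathbf K\succ\mathbf 0$.

Fix a protection level $\delta\in(0,1/4]$. A covariance $\mathbf K$ is called *safe* if $F(\mathbf K)\ge p-\delta$. This is an outage constraint, in which the probability is taken over the current beams and the PU's own randomness. Given a power limit $\mathbf K\preceq P\mathbf I$, the SU wants to reach a safe covariance that is large on all of $\mathcal N(\mathbf H)$, and to use only safe covariances on the way.

The objective is stated in this form because the RC alone does not make $\mathcal N(\mathbf H)$ identifiable. For example, $a$ may be constant. We say that the PU has *dynamic range at most* $\Lambda\ge1$ if
$$F(\mathbf K)<p-\delta\quad\text{whenever}\quad\|\mathbf\Pi\mathbf K\mathbf\Pi\|>\Lambda.\tag{3}$$
Some finite $\Lambda$ satisfies (3) if $\limsup_{\|\mathbf Y\|\to\infty}a(\mathbf Y)<p-\delta$. Its value reflects the PU's response, the conditioning of $\mathbf H$, and the caution in the starting power. Under (3) we also ask for an *$\epsilon$-accurate null space*, which means an $n\times k$ matrix $\mathbf U$ such that
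$$\mathbf U^*\mathbf U=\mathbf I,\qquad\|\mathbf H\mathbf U\|^2\le\epsilon\|\mathbf H\|^2.\tag{4}$$

## III. The Black-Box Null Space Learning Algorithm (BBNSLA)

To see the idea, let $n=2$ and $\mathbf H=[1,\,0]$. The SU draws Gaussian beams, keeps those that are acknowledged, refits its covariance to them, and raises its power slightly. The selection acts only on the first coordinate. The variance of the second coordinate given the first is not subject to selection, so it follows the rising power.

The harder question is whether selection holds back the first coordinate, since nothing is known about the shape of $a$. We choose the refitting rule so that this question has an exact answer.

### A. Review of the Wishart and Beta Distributions

We use the following standard facts [20], [21]. Densities are with respect to Lebesgue measure on the Hermitian matrices.

The complex Wishart law $\mathcal{CW}_n(s,\mathbf C)$ is the law of $\sum_{j=1}^s\mathbf g_j\mathbf g_j^*$, where the $\mathbf g_j\in\mathbb C^n$ are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf C)$. For $s\ge n$ its density is proportional to $(\det\mathbf W)^{s-n}e^{-\operatorname{tr}\mathbf C^{-1}\mathbf W}$. For $s>n$,
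$$\mathbb E\,\mathbf W=s\mathbf C,\qquad\mathbb E\,\mathbf W^{-1}=\frac{\mathbf C^{-1}}{s-n}.\tag{5}$$

Let $\mathbf A_1\sim\mathcal{CW}_n(2n,\mathbf I)$ and $\mathbf A_2\sim\mathcal{CW}_n(s,\mathbf I)$ be independent. Then $\mathbf Q=(\mathbf A_1+\mathbf A_2)^{-1/2}\mathbf A_1(\mathbf A_1+\mathbf A_2)^{-1/2}$ has the matrix beta law
$$\pi(d\mathbf Q)\propto(\det\mathbf Q)^{n}\det(\mathbf I-\mathbf Q)^{s-n}\,d\mathbf Q,\qquad\mathbf 0\prec\mathbf Q\prec\mathbf I.\tag{6}$$
Finally, matrix inversion has the Jacobian $d\mathbf Q=(\det\mathbf Q)^{2n}\,d(\mathbf Q^{-1})$.

### B. The BBNSLA

The inputs are $\delta$, a power limit $P=e^\ell$ with $\ell\ge1$, and a confidence parameter $\zeta\in(0,1/3)$. Set
$$m=\Big\lceil\frac{64\,r\nu\ell^2}{\delta}\Big\rceil,\qquad\gamma=\frac{\ell}{m},\qquad J=\Big\lceil\frac{12nr\ell+8\ln(m/\zeta)}{\delta}\Big\rceil,\tag{7}$$
and let $D=\nu J$ and $s=D-2n$. Note that $D\ge48n$.

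**Algorithm 1: The BBNSLA**

1. Draw $\mathbf Q_0$ from $\pi$.
2. For each learning stage $t=0,\dots,m-1$:
   - In each TC, draw $\mathbf V\in\mathbb C^{n\times\nu}$ with i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf Q_t)$ columns and transmit $\mathbf X=e^{\gamma t/2}\mathbf V$. Continue until $J$ ACKs have been observed.
   - Let $\mathbf V_1,\dots,\mathbf V_J$ be the acknowledged matrices, and set $\mathbf S=\sum_j\mathbf V_j\mathbf V_j^*$.
   - Draw $\mathbf W\sim\mathcal{CW}_n(s,\mathbf S^{-1})$ and set $\mathbf Q_{t+1}=(\mathbf I+\mathbf W)^{-1}$.
3. Output $P\,\mathbf Q_m$.

The covariance of stage $t$ is $\mathbf K_t=e^{\gamma t}\mathbf Q_t$, and the output is $\mathbf K_m$. Since $\mathbf Q_t\prec\mathbf I$, the power limit is always respected.

### C. Two Properties of a Learning Stage

Let $\mathcal K_t$ be the Markov kernel that takes $\mathbf Q_t$ to $\mathbf Q_{t+1}$. For $t\ge-1$, define
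$$f_t(\mathbf Q)=F(e^{\gamma t}\mathbf Q),\qquad\mu_t(d\mathbf Q)=f_t(\mathbf Q)^J\,\pi(d\mathbf Q).\tag{8}$$
The measure $\mu_t$ is not normalized. It penalizes a low ACK probability exponentially in $J$.

**Proposition 1.** *The kernel $\mathcal K_t$ leaves $\mu_t$ invariant.*

*Proof:* Let $g_{\mathbf Q}$ be the density of an $n\times\nu$ matrix with i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf Q)$ columns. Consider the finite measure
$$\pi(d\mathbf Q)\prod_{j=1}^Ja(e^{\gamma t/2}\mathbf H\mathbf V_j)\,g_{\mathbf Q}(\mathbf V_j)\,d\mathbf V_j.\tag{9}$$
Its $\mathbf Q$-marginal is $\mu_t$. Given $\mathbf Q$, the $\mathbf V_j$ are i.i.d. with density $a(e^{\gamma t/2}\mathbf H\mathbf V)g_{\mathbf Q}(\mathbf V)/f_t(\mathbf Q)$. By the RC, this is the law of the acknowledged matrices.

Given the $\mathbf V_j$, the unknown factors $a(\cdot)$ cancel, and $\mathbf Q$ has density proportional to
$$(\det\mathbf Q)^{n-D}\det(\mathbf I-\mathbf Q)^{s-n}e^{-\operatorname{tr}\mathbf Q^{-1}\mathbf S}.$$
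Substitute $\mathbf W=\mathbf Q^{-1}-\mathbf I$, so that $\det(\mathbf I-\mathbf Q)=\det\mathbf Q\det\mathbf W$. Including the Jacobian, the exponent of $\det\mathbf Q$ becomes $(n-D)+(s-n)+2n=0$. Hence $\mathbf W\sim\mathcal{CW}_n(s,\mathbf S^{-1})$.

A stage therefore samples the two conditional laws of (9) in turn, which preserves the marginal. $\square$

The algorithm commutes with unitary changes of coordinates. In its analysis we may thus assume that $\mathcal N(\mathbf H)$ is spanned by the last $k$ coordinate vectors. Each $\mathbf Q\succ\mathbf 0$ has a unique representation
$$\mathbf Q=\begin{bmatrix}\mathbf I\\ \mathbf B\end{bmatrix}\mathbf\Sigma\begin{bmatrix}\mathbf I\\ \mathbf B\end{bmatrix}^*+\begin{bmatrix}\mathbf 0&\mathbf 0\\ \mathbf 0&\mathbf Z\end{bmatrix},\tag{10}$$
where $\mathbf\Sigma\succ\mathbf 0$ is $r\times r$, $\mathbf B$ is $k\times r$, and $\mathbf Z\succ\mathbf 0$ is $k\times k$. The lower right block of $\mathbf Q^{-1}$ is $\mathbf Z^{-1}$. The upper part $\mathbf y$ of a $\mathcal{CN}(\mathbf 0,\mathbf Q)$ vector is $\mathcal{CN}(\mathbf 0,\mathbf\Sigma)$, and given $\mathbf y$ the lower part is $\mathcal{CN}(\mathbf B\mathbf y,\mathbf Z)$.

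The next proposition shows that the PU's response cannot slow the growth of power in the null space.

**Proposition 2.** *Assume the RC and $F>0$. For every $t$ and every $\mathbf v\in\mathcal N(\mathbf H)$,*
$$\mathbb E\,\mathbf v^*\mathbf Q_t^{-1}\mathbf v=\frac{D-n}{n}\,\|\mathbf v\|^2.\tag{11}$$

*Proof:* By (5), $\mathbb E\operatorname{tr}\mathbf Q_0^{-1}=n+\mathbb E\operatorname{tr}\mathbf A_1^{-1}\mathbf A_2=n+s=D-n$. Unitary invariance of $\pi$ gives (11) for $t=0$.

Now condition on $\mathbf Q_t$, with parameters $(\mathbf\Sigma_t,\mathbf B_t,\mathbf Z_t)$. Let $\mathbf Y$ consist of the first $r$ rows of $[\mathbf V_1,\dots,\mathbf V_J]$. It has rank $r$ almost surely. The ACKs depend only on the first $r$ rows, so the remaining rows equal $\mathbf B_t\mathbf Y+\mathbf Z_t^{1/2}\mathbf G$, where $\mathbf G$ is standard complex Gaussian and independent of $\mathbf Y$. The Schur complement of the upper left block in $\mathbf S$ is therefore
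$$\mathbf Z_t^{1/2}\mathbf G\big(\mathbf I-\mathbf Y^*(\mathbf Y\mathbf Y^*)^{-1}\mathbf Y\big)\mathbf G^*\mathbf Z_t^{1/2}\sim\mathcal{CW}_k(D-r,\mathbf Z_t).$$
Its inverse is the lower right block of $\mathbf S^{-1}$. Applying both parts of (5) to $\mathbf Q_{t+1}^{-1}=\mathbf I+\mathbf W$ gives
$$\mathbb E[\mathbf Z_{t+1}^{-1}\mid\mathbf Q_t]=\mathbf I+\frac{s}{D-n}\,\mathbf Z_t^{-1}.$$
Since $1+s/n=(D-n)/n$, the claim follows by induction. $\square$

## IV. Algorithm Convergence

The following theorem is the main result. It places no condition on the shape of $a$ or on the singular values of $\mathbf H$ beyond the SC.

**Theorem 3.** *Assume the RC and the SC. With probability at least $1-3\zeta$, the BBNSLA has all of the following properties.*

*(a) Every covariance $\mathbf K_0,\dots,\mathbf K_m$ is safe.*

*(b) The output satisfies*
$$\frac{\zeta P}{D}\,\mathbf\Pi^\perp\preceq\mathbf K_m\preceq P\,\mathbf I.\tag{12}$$

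*(c) The number of TCs is at most $8mJ$.*

*If $P\ge\nu/(\delta\zeta)$, then*
$$8mJ=O\Big(\frac{\nu\,nr^2\ln^3P}{\delta^2}\Big),\qquad D=O\Big(\frac{\nu\,nr\ln P}{\delta}\Big).\tag{13}$$

*Proof:* See Appendix A.

Part (a) bounds the ACK probability in each individual TC, given the past. Part (b) gives every null space dimension a power of $P^{1-o(1)}$ as $P\to\infty$ with the other parameters fixed. A cautious starting power is inexpensive, because lowering it by a factor $c$ only adds $\ln c$ to $\ell$.

An upper bound on the rank suffices for Theorem 3, since the inequalities used in the proof remain valid when $r$ is overestimated in (7). The theorem protects the bit that the SU observes. If that bit is the true ACK flipped with probability $\alpha<1/2$, the protection level for the true ACK is $\delta/(1-2\alpha)$.

When the PU has a known finite dynamic range, the cubic dependence on the logarithm can be reduced to a nearly linear one. By (3), dividing a safe covariance by $\Lambda$ produces a new harmless starting point, so the BBNSLA can be restarted. Given $\epsilon\in(0,1)$ and $\zeta\in(0,1/3)$, set
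$$L=\ln\frac{n}{\zeta\epsilon},\qquad\omega=\ln\frac{3L}{\zeta},\qquad\ell=10\ln\frac{\Lambda\nu n\omega}{\delta},\qquad i_*=\Big\lceil\frac{2L}{\ell}\Big\rceil.\tag{14}$$

**Algorithm 2: The iterated BBNSLA**

1. Set $\mathbf M_0=\mathbf I$.
2. For each round $i=0,\dots,i_*-1$, run Algorithm 1 with $P=e^\ell$ and confidence parameter $e^{-\omega}$, multiplying every transmitted signal by $\mathbf M_i^{1/2}$. If its output is $\mathbf K$, set $\mathbf M_{i+1}=\mathbf M_i^{1/2}\mathbf K\mathbf M_i^{1/2}/\Lambda$.
3. Output orthonormal eigenvectors $\mathbf U$ for the $k$ largest eigenvalues of $\mathbf M_{i_*}$.

**Theorem 4.** *Assume the RC, the SC and (3). With probability at least $1-3\zeta$, the iterated BBNSLA transmits only safe covariances, its output satisfies (4), and its number of TCs is*
$$O\Big(\frac{\nu\,r\ell\,(nr\ell+\omega)(L+\ell)}{\delta^2}\Big).\tag{15}$$
*All transmitted covariances are at most $e^{2L+\ell}\,\mathbf I$.*

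*Proof:* See Appendix B.

For a fixed PU, (15) is linear in $\ln(1/\epsilon)$ up to iterated logarithms. Thus the linear convergence established in [1] essentially survives adaptive reception, quantization and noise, provided that the dynamic range is finite and the transmit power may grow polynomially in $1/\epsilon$.

## V. A Lower Bound on the Learning Time

In this section an algorithm may be randomized, may know $a$, and may transmit arbitrary matrices $\mathbf X\in\mathbb C^{n\times\nu}$. It has no power limit, and it need not protect the PU while learning.

**Theorem 5.** *Let $2\le r<n$, $\nu\ge1$, $\delta\le1/8$ and $p=3/4-\delta$. Consider an algorithm that uses at most $T$ TCs.*

*(a) Let $\Lambda\ge(16n)^6$ and $\epsilon\le(20n)^{-4}$. Suppose that the algorithm achieves (4) with probability at least $1/2$ for every PU that satisfies the RC, the SC and (3). Then*
$$T\ge\frac{(n-r)(r-1)^2\,\ln^2\Lambda\,\ln(1/\epsilon)}{5000\,\delta^2}.\tag{16}$$

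*(b) Let $P\ge(16n)^{24}$. Suppose that for every PU that satisfies the RC and the SC, the algorithm outputs, with probability at least $1/2$, a safe covariance whose $k$ largest eigenvalues are at least $\sqrt P$. Then*
$$T\ge\frac{(n-r)(r-1)^2\ln^3P}{320000\,\delta^2}.\tag{17}$$

*Proof:* See Appendix C.

The PU used in the proof is a simple one. Its ACK probability is a smooth decreasing function of the total interference power, with a small slope on a decibel scale.

**Corollary 6.** *Let $\nu=1$, $2\le r\le n/2$ and $\delta\le1/8$. Consider the smallest number of TCs that guarantees success with probability at least $1/2$ for all PUs that satisfy the RC and the SC.*

*(a) If $P\ge(16n/\delta)^{24}$, then for finding a safe covariance with $k$ eigenvalues of at least $\sqrt P$, this number is*
$$\Theta\big(nr^2\ln^3P/\delta^2\big).$$

*(b) If $\Lambda\ge(16n/\delta)^6$ and $e^{-\Lambda}\le\epsilon\le1/\Lambda$, then for finding an $\epsilon$-accurate null space under (3), this number is*
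$$\Theta\big(nr^2\ln^2\Lambda\,\ln(1/\epsilon)/\delta^2\big).$$

*Both orders are the same whether or not the SU knows $a$, and whether or not success requires safety throughout the learning.*

*Proof:* The lower bounds follow from Theorem 5, because $n-r\ge n/2$ and $r-1\ge r/2$. For the upper bounds, take $\zeta=1/6$ and stop the algorithm if it exceeds its TC bound.

In (a) we have $\ln m\le\ell$, and hence $6D\le174\,nr\ell/\delta\le174\,\ell e^{\ell/12}\le\sqrt P$. Theorem 3 then gives the claim.

In (b) we have $L\le2\ln(1/\epsilon)\le2\Lambda$. Therefore $\omega$ and $\ell$ are $O(\ln\Lambda)$, and $L+\ell=O(\ln(1/\epsilon))$. Theorem 4 then gives the claim. $\square$

Corollary 6 concerns the worst case over PUs. We do not claim that the BBNSLA is faster than the OBNSLA when exact comparisons are available and no protection is required.

## VI. Summary and Future Research

This paper showed that one bit per cycle lets an SU exploit the null space of any memoryless, time-invariant PU, starting from a harmless power and keeping the ACK probability at least $p-\delta$ throughout. The BBNSLA does not estimate the PU's response. Its protection comes from the invariant measure (8), and its progress comes from the identity (11). For single-beam transmission in the ranges of Corollary 6, its learning time is of optimal order.

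Several questions remain. The converse does not cover $r=1$, and it does not match the upper bound when $n-r$ is much smaller than $n$ or when $\nu$ is large. The constants were not optimized, and the algorithm has not been tested in simulation. The most important extension is to PUs with memory, such as a power control loop that spans many TCs, and to a time-varying $\mathbf H$. Neither is covered by the RC.

## Appendix A

We prove Theorem 3. Let $d=r\nu$. By (7),
$$\gamma\le\frac{\delta}{64\,d\,\ell},\qquad\text{and so}\qquad\gamma\sqrt d\le\frac{\delta}{64}.\tag{18}$$
To prove (a), we introduce an auxiliary process that knows $\mathbf H$ and cancels the effect of each power increase on the PU. We show that this process is unsafe with exponentially small probability, and then transfer the bound to the BBNSLA.

*Step 1: Sensitivity to power.* Fix $\mathbf K\succ\mathbf 0$, and let $\boldsymbol\xi\in\mathbb C^d$ collect the first $r$ rows of $\mathbf X$, whitened by the upper left block of $\mathbf K$. Then $a(\mathbf H\mathbf X)=\bar a(\boldsymbol\xi)$ for a function $\bar a$ with values in $[0,1]$. Under the covariance $e^u\mathbf K$, we have $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,e^u\mathbf I)$, and $e^{-u}\|\boldsymbol\xi\|^2$ has mean and variance $d$. Differentiating the Gaussian density gives
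$$\Big|\frac{\partial}{\partial u}F(e^u\mathbf K)\Big|=\Big|\mathbb E\big[(\bar a(\boldsymbol\xi)-\tfrac12)(e^{-u}\|\boldsymbol\xi\|^2-d)\big]\Big|\le\frac{\sqrt d}{2}.\tag{19}$$

*Step 2: The cancelling map.* In the coordinates (10), define
$$R(\mathbf\Sigma,\mathbf B,\mathbf Z)=(e^{-\gamma}\mathbf\Sigma,\mathbf B,\mathbf Z).$$
Then $R\mathbf Q\preceq\mathbf Q$. Since $F$ depends only on the upper left block,
$$f_t(R\mathbf Q)=f_{t-1}(\mathbf Q).\tag{20}$$

We have $d\mathbf Q=(\det\mathbf\Sigma)^{2k}\,d\mathbf\Sigma\,d\mathbf B\,d\mathbf Z$ and $\det\mathbf Q=\det\mathbf\Sigma\det\mathbf Z$. In these coordinates, the density of $\pi$ is thus proportional to
$$(\det\mathbf\Sigma)^{n+2k}(\det\mathbf Z)^n\cdot\det(\mathbf I-\mathbf Q)^{s-n}\,\mathbb 1\{\mathbf Q\prec\mathbf I\}.$$
The density of the image measure $R_\#\pi$ at $(\mathbf\Sigma,\mathbf B,\mathbf Z)$ is $e^{\gamma r^2}$ times the density of $\pi$ at $(e^\gamma\mathbf\Sigma,\mathbf B,\mathbf Z)$. Replacing $\mathbf\Sigma$ by $e^\gamma\mathbf\Sigma$ multiplies the first factor by $e^{\gamma r(n+2k)}$. It also increases $\mathbf Q$ in the semidefinite order, so it cannot increase $\det(\mathbf I-\mathbf Q)^{s-n}\mathbb 1\{\mathbf Q\prec\mathbf I\}$. Because $r+n+2k\le3n$, it follows that $R_\#\pi\le e^{3\gamma nr}\pi$. Together with (20), this yields
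$$R_\#\mu_{t-1}\le e^{3\gamma nr}\mu_t.\tag{21}$$

*Step 3: The auxiliary process.* Let $\mathbb P$ be the joint law of the matrices $\mathbf Q_t$ and of the acknowledged matrices in the BBNSLA. Let $\widetilde{\mathbb P}$ be the law obtained when, in every stage, the beams are drawn using $R\mathbf Q_t$ in place of $\mathbf Q_t$. All other steps are unchanged. Under $\widetilde{\mathbb P}$, the matrix $\mathbf Q_{t+1}$ is drawn from $\mathcal K_t(R\mathbf Q_t,\cdot)$.

The SC gives $\pi\le p^{-J}\mu_{-1}$. Maps and Markov kernels preserve inequalities between measures. By (21), Proposition 1 and induction,
$$\widetilde{\mathbb P}(\mathbf Q_t\in\cdot)\le p^{-J}e^{3\gamma nrt}\,\mu_{t-1}.$$
If $\mathbf K_t$ is unsafe, then $f_t(\mathbf Q_t)<p-\delta$, and (18) and (19) give $f_{t-1}(\mathbf Q_t)<p-\delta/2$. Since $\pi$ is a probability measure and $p\le1$, we obtain for $t\le m$
$$\widetilde{\mathbb P}(\mathbf K_t\text{ is unsafe})\le e^{3nr\ell}\Big(\frac{p-\delta/2}{p}\Big)^J\le e^{3nr\ell-J\delta/2}.\tag{22}$$

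*Step 4: The likelihood ratio of one stage.* Given $\mathbf Q_t$, let $\rho_t$ be the likelihood ratio of the $J$ acknowledged matrices under $\mathbb P$ relative to $\widetilde{\mathbb P}$. We claim that
$$\widetilde{\mathbb E}[\rho_t^2\mid\mathbf Q_t]\le e^{16\gamma^2dJ}\quad\text{whenever }\mathbf K_t\text{ is safe.}\tag{23}$$

The map $R$ changes neither $\mathbf B$ nor $\mathbf Z$. The conditional law of the last $k$ rows given the first $r$ is therefore the same under both measures, and only the first $r$ rows contribute to $\rho_t$. Use the notation of Step 1 with $\mathbf K=\mathbf K_t$, put $\theta=e^\gamma-1$, and define
$$\psi(\lambda)=\ln\int\bar a(\boldsymbol\xi)\,e^{-\lambda\|\boldsymbol\xi\|^2}d\boldsymbol\xi.$$
An acknowledged $\boldsymbol\xi$ has density $\bar a(\boldsymbol\xi)e^{-\lambda\|\boldsymbol\xi\|^2-\psi(\lambda)}$, with $\lambda=1$ under $\mathbb P$ and $\lambda=1+\theta$ under $\widetilde{\mathbb P}$. By independence,
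$$\ln\widetilde{\mathbb E}[\rho_t^2\mid\mathbf Q_t]=J\big(\psi(1-\theta)+\psi(1+\theta)-2\psi(1)\big)\le J\theta^2\max_{|\lambda-1|\le\theta}\psi''(\lambda).$$

The quantity $\psi''(\lambda)$ is the variance of $\|\boldsymbol\xi\|^2$ under the density with parameter $\lambda$. That density is at most $1/F(\mathbf K_t/\lambda)$ times the $\mathcal{CN}(\mathbf 0,\mathbf I/\lambda)$ density. Bounding the variance by the second moment about $d/\lambda$ gives
$$\psi''(\lambda)\le\frac{d}{\lambda^2F(\mathbf K_t/\lambda)}.$$
By (18), we have $\theta\le1.1\gamma$, and also $\lambda^2\ge3/4$ and $|\ln\lambda|\le2\gamma$ whenever $|\lambda-1|\le\theta$. Safety gives $F(\mathbf K_t)\ge1/4$, so (19) implies $F(\mathbf K_t/\lambda)\ge1/8$. Hence $\theta^2\psi''(\lambda)\le16\gamma^2d$, which proves (23).

*Step 5: Proof of (a).* The covariance $\mathbf K_0$ is safe by the SC. For $1\le t\le m$, let $\mathcal A_t$ be the event that $\mathbf K_t$ is the first unsafe covariance. The two processes have the same initial law and the same refitting step. Therefore
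$$\mathbb P(\mathcal A_t)=\widetilde{\mathbb E}\Big[\mathbb 1_{\mathcal A_t}\prod_{i<t}\rho_i\,\mathbb 1\{\mathbf K_i\text{ is safe}\}\Big].$$
By (23) and successive conditioning, the product has second moment at most $e^{16\gamma^2dJm}$. This equals $e^{16\gamma d\ell J}$, which is at most $e^{J\delta/4}$ by (18). The Cauchy–Schwarz inequality, (22) and (7) now give
$$\mathbb P(\mathcal A_t)\le\exp\Big(\frac32nr\ell-\frac{J\delta}{4}+\frac{J\delta}{8}\Big)\le\frac{\zeta}{m}.$$
Summing over $t$ shows that (a) fails with probability at most $\zeta$.

*Step 6: Proof of (b) and (c).* Proposition 2 gives $\mathbb E\operatorname{tr}\mathbf Z_m^{-1}\le D$. By Markov's inequality, $\mathbf Z_m\succeq(\zeta/D)\mathbf I$ except with probability $\zeta$. Then (10) implies (12).

The algorithm stops after $mJ$ ACKs. While the covariances are safe, each TC is acknowledged with conditional probability at least $1/4$. By the Chernoff bound, the probability that (a) holds and (c) fails is at most
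$$\Pr\big(\mathrm{Bin}(8mJ,1/4)<mJ\big)\le e^{-mJ/4}\le\zeta.$$
The three failure probabilities sum to at most $3\zeta$. Finally, $P\ge\nu/(\delta\zeta)$ implies $\ln(m/\zeta)=O(nr\ell)$, which gives (13). $\square$

## Appendix B

We prove Theorem 4. Let $m$, $J$ and $D$ be the parameters of one round, and put $u=\nu n\omega/\delta$. Then $u\ge8$, $\Lambda u=e^{\ell/10}$ and $\ell\ge20$. From $m\le65u\ell^2$ we get $\ln m\le\ell$. Hence
$$J\le\frac{12nr\ell+8\ell+8\omega}{\delta}+1\le\frac{29\,nr\ell\,\omega}{\delta},\qquad\frac{\Lambda D}{n}\le29\,\ell\,e^{\ell/10}\le e^{\ell/2}.\tag{24}$$

*Safety.* Round $i$ is the BBNSLA for the rank-$r$ channel $\mathbf H\mathbf M_i^{1/2}$, whose ACK probability is $\mathbf K\mapsto F(\mathbf M_i^{1/2}\mathbf K\mathbf M_i^{1/2})$. Suppose that
$$\mathbf\Pi\mathbf M_i\mathbf\Pi\preceq\mathbf\Pi,\tag{25}$$
as is the case for $i=0$. For $\mathbf 0\prec\mathbf K\preceq\mathbf I$, put $\mathbf K'=\mathbf M_i^{1/2}\mathbf K\mathbf M_i^{1/2}$. Then $\mathbf\Pi\mathbf K'\mathbf\Pi+\mathbf\Pi^\perp\preceq\mathbf I$, and so
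$$F(\mathbf K')=F(\mathbf\Pi\mathbf K'\mathbf\Pi+\mathbf\Pi^\perp)\ge p.$$
Thus the SC holds in round $i$.

By Steps 5 and 6 of Appendix A, except with conditional probability $2e^{-\omega}$, the round uses at most $8mJ$ TCs and all its covariances are safe. These include the final covariance $\Lambda\mathbf M_{i+1}$, so (3) gives (25) for $i+1$. Since $i_*\le3L$, all rounds have these properties except with probability $2\zeta$. The total number of TCs is then at most $8mJi_*$, which is of the order (15).

*Accuracy.* For $\mathbf v\in\mathcal N(\mathbf H)$, the vector $\mathbf M_i^{-1/2}\mathbf v$ lies in $\mathcal N(\mathbf H\mathbf M_i^{1/2})$. Proposition 2 does not require safety, so together with (24) it gives
$$\mathbb E[\mathbf v^*\mathbf M_{i+1}^{-1}\mathbf v\mid\mathbf M_i]=\Lambda e^{-\ell}\,\frac{D-n}{n}\,\mathbf v^*\mathbf M_i^{-1}\mathbf v\le e^{-\ell/2}\,\mathbf v^*\mathbf M_i^{-1}\mathbf v.$$
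Consequently $\mathbb E\operatorname{tr}(\mathbf\Pi^\perp\mathbf M_{i_*}^{-1})\le ke^{-L}\le\zeta\epsilon$. By Markov's inequality and (10), $\mathbf M_{i_*}\succeq\mathbf\Pi^\perp/\epsilon$ except with probability $\zeta$.

In that case the $k$ largest eigenvalues of $\mathbf M_{i_*}$ are at least $1/\epsilon$, so $\mathbf U\mathbf U^*\preceq\epsilon\mathbf M_{i_*}$. Combining this with (25) gives $\|\mathbf\Pi\mathbf U\|^2\le\epsilon$, which implies (4).

Finally, every covariance transmitted in round $i$ is at most $e^\ell\mathbf M_i\preceq e^{(i+1)\ell}\mathbf I$, and $i_*\ell\le2L+\ell$. $\square$

## Appendix C

We prove Theorem 5. Part (b) follows from part (a) with $\Lambda=P^{1/4}$ and $\epsilon=P^{-1/4}$. Indeed, let $\mathbf K$ be safe with $k$ eigenvalues of at least $\sqrt P$, and let $\mathbf U$ hold the corresponding eigenvectors. Under (3),
$$\|\mathbf\Pi\mathbf U\|^2\le\|\mathbf\Pi\mathbf K\mathbf\Pi\|/\sqrt P\le\epsilon.$$
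It remains to prove (a).

*Step 1: The PU.* Put $\Gamma=\sqrt\Lambda$, $\tau=20nr\nu$ and $\kappa=4\delta/\ln\Gamma$. Define
$$a(\mathbf Y)=\frac34-\kappa\,h\Big(\frac{\|\mathbf Y\|_F^2}{\tau}\Big),\qquad h(z)=\ln\frac{1+z}{1+z/\Gamma}.\tag{26}$$
The function $h$ increases from $0$ to $\ln\Gamma$, and $h'(z)\le1/(1+z)$. In particular $1/4\le a\le3/4$.

Let $\mathbf H\in\mathbb C^{r\times n}$ have i.i.d. $\mathcal{CN}(0,1)$ entries. By (5), $\mathbb E\|\mathbf H\|_F^2=nr$ and $\mathbb E\operatorname{tr}(\mathbf H\mathbf H^*)^{-1}\le r$. With probability at least $0.9$, therefore,
$$\|\mathbf H\|_F^2\le20nr\qquad\text{and}\qquad\mathbf H\mathbf H^*\succeq\frac{\mathbf I}{20r}.\tag{27}$$

Assume (27). For $\mathbf K\preceq\mathbf I$ we have $\mathbb E\|\mathbf H\mathbf X\|_F^2\le\tau$. Since $h(z)\le\ln(1+z)$, Jensen's inequality gives $F(\mathbf K)\ge3/4-\kappa\ln2\ge p$. So the SC holds.

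Next let $\|\mathbf\Pi\mathbf K\mathbf\Pi\|>\Lambda$. Then $\|\mathbf H\mathbf K\mathbf H^*\|\ge\Lambda/(20r)\ge200nr\Gamma$, because $\Gamma\ge4096n^3$. Projecting onto the leading eigenvector of $\mathbf H\mathbf K\mathbf H^*$ shows that $\|\mathbf H\mathbf X\|_F^2\ge200nr\Gamma\chi$, where $\chi$ is a sum of $\nu$ independent unit exponential variables. The Chernoff bound gives $\Pr(\chi<\nu/10)\le(e^{0.9}/10)^\nu\le1/4$. Thus $\|\mathbf H\mathbf X\|_F^2\ge\tau\Gamma$ with probability at least $3/4$. Since $h(\Gamma)\ge\frac34\ln\Gamma$,
$$F(\mathbf K)\le\frac34-\frac{9}{16}\cdot4\delta<p-\delta.$$
So (3) holds as well.

The algorithm therefore succeeds with probability at least $1/2$ for every $\mathbf H$ satisfying (27). It follows that
$$\Pr\big(\|\mathbf H\mathbf U\|^2\le20nr\epsilon\big)\ge0.45.\tag{28}$$

*Step 2: A Hardy inequality for the posterior.* We may assume that the algorithm uses exactly $T$ TCs and that $\mathbf U$ always has orthonormal columns. Let $\mathbb E_j$ denote expectation given its random seed and the first $j$ bits, and let $q_j$ be the corresponding posterior density of $\mathbf H$. This density is a Gaussian density times finitely many smooth factors, each bounded above and away from zero and having a bounded gradient. The integration by parts below is therefore justified.

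Using Wirtinger derivatives, define
$$\mathbf\Psi_j=\frac{\partial\ln q_j}{\partial\overline{\mathbf H}}\in\mathbb C^{r\times n},\qquad\mathbf\Phi_j=nr\,\mathbf I+\mathbb E_j[\mathbf\Psi_j^*\mathbf\Psi_j],\qquad\varphi_j=\ln\det\frac{\mathbf\Phi_j}{nr}\ge0.$$
Since $\mathbf\Psi_0=-\mathbf H$, we have $\varphi_0=n\ln(1+1/n)\le1$.

We claim that for every $\mathbf x\ne\mathbf 0$,
$$\mathbb E_j\frac{1}{\|\mathbf H\mathbf x\|^2}\le\frac{1}{(r-1)^2\,\mathbf x^*\mathbf\Phi_j^{-1}\mathbf x}.\tag{29}$$
Put $\mathbf y=\mathbf H\mathbf x$ and $\mathbf w=\mathbf\Phi_j^{-1}\mathbf x/(\mathbf x^*\mathbf\Phi_j^{-1}\mathbf x)$, so that $\mathbf x^*\mathbf w=1$. The operator $\mathcal D_i=\sum_lw_l\,\partial/\partial\overline H_{il}$ acts on functions of $\mathbf y$ as $\partial/\partial\bar y_i$, and $\mathcal D_i\ln q_j=(\mathbf\Psi_j\mathbf w)_i$. For $\eta>0$,
$$\sum_{i=1}^r\mathcal D_i\frac{\bar y_i}{\|\mathbf y\|^2+\eta}=\frac{r}{\|\mathbf y\|^2+\eta}-\frac{\|\mathbf y\|^2}{(\|\mathbf y\|^2+\eta)^2}\ge\frac{r-1}{\|\mathbf y\|^2+\eta}.$$
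Integrating by parts against $q_j$ and applying the Cauchy–Schwarz inequality gives
$$(r-1)\,\mathbb E_j\frac{1}{\|\mathbf y\|^2+\eta}\le\Big|\mathbb E_j\frac{\mathbf y^*\mathbf\Psi_j\mathbf w}{\|\mathbf y\|^2+\eta}\Big|\le(\mathbf w^*\mathbf\Phi_j\mathbf w)^{1/2}\Big(\mathbb E_j\frac{1}{\|\mathbf y\|^2+\eta}\Big)^{1/2}.$$
Since $\mathbf w^*\mathbf\Phi_j\mathbf w=1/(\mathbf x^*\mathbf\Phi_j^{-1}\mathbf x)$, letting $\eta\downarrow0$ proves (29).

Now let $\mathbf X\ne\mathbf 0$ have nonzero columns $\mathbf x_l$, and put $c_l=\mathbf x_l^*\mathbf\Phi_j^{-1}\mathbf x_l$. By the Cauchy–Schwarz inequality,
$$\frac{(\sum_lc_l)^2}{\|\mathbf H\mathbf X\|_F^2}\le\sum_l\frac{c_l^2}{\|\mathbf H\mathbf x_l\|^2}.$$
Taking expectations and using (29) yields
$$\operatorname{tr}(\mathbf\Phi_j^{-1}\mathbf X\mathbf X^*)\;\mathbb E_j\frac{1}{\|\mathbf H\mathbf X\|_F^2}\le\frac{1}{(r-1)^2}.\tag{30}$$

*Step 3: The gain from one TC.* Let $\mathbf X$ be the signal in TC $j+1$. If $\mathbf X=\mathbf 0$, the posterior does not change. Otherwise, let
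$$\mathbf\Delta=\frac{\partial\,a(\mathbf H\mathbf X)}{\partial\overline{\mathbf H}}=-\frac{\kappa}{\tau}\,h'\Big(\frac{\|\mathbf H\mathbf X\|_F^2}{\tau}\Big)\mathbf H\mathbf X\mathbf X^*.$$
From $h'(z)\le1/z$ and $\mathbf X^*\mathbf H^*\mathbf H\mathbf X\preceq\|\mathbf H\mathbf X\|_F^2\,\mathbf I$, we get
$$\mathbf\Delta^*\mathbf\Delta\preceq\frac{\kappa^2\,\mathbf X\mathbf X^*}{\|\mathbf H\mathbf X\|_F^2}.$$

By Bayes' rule, $\mathbf\Psi_{j+1}-\mathbf\Psi_j$ equals $\mathbf\Delta/a$ after an ACK and $-\mathbf\Delta/(1-a)$ otherwise. Given $\mathbf H$ and the past, this increment has mean zero. Since $a(1-a)\ge3/16$,
$$\mathbb E_j\mathbf\Phi_{j+1}-\mathbf\Phi_j=\mathbb E_j\frac{\mathbf\Delta^*\mathbf\Delta}{a(1-a)}\preceq\frac{16\kappa^2}{3}\,\mathbf X\mathbf X^*\;\mathbb E_j\frac{1}{\|\mathbf H\mathbf X\|_F^2}.$$
Concavity of $\ln\det$ and (30) imply
$$\mathbb E_j\varphi_{j+1}-\varphi_j\le\operatorname{tr}\big(\mathbf\Phi_j^{-1}(\mathbb E_j\mathbf\Phi_{j+1}-\mathbf\Phi_j)\big)\le\frac{16\kappa^2}{3(r-1)^2}.\tag{31}$$

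*Step 4: The gain required for success.* Let $\sigma$ be the posterior probability, after $T$ TCs, of the event in (28). Since $\mathbb E\sigma\ge0.45$ and $\sigma\le1$, we have $\Pr(\sigma\ge0.2)\ge0.3$.

When $\sigma\ge0.2$, every unit vector $\mathbf x$ in the range of $\mathbf U$ satisfies $\mathbb E_T\|\mathbf H\mathbf x\|^{-2}\ge1/(100nr\epsilon)$. By (29) and $r-1\ge r/2$,
$$\mathbf x^*\Big(\frac{\mathbf\Phi_T}{nr}\Big)^{-1}\mathbf x\le400n^2\epsilon\le\sqrt\epsilon.$$
By the Courant–Fischer theorem, $\mathbf\Phi_T/(nr)$ then has $k$ eigenvalues of at least $1/\sqrt\epsilon$. Its other eigenvalues are at least $1$. Hence $\mathbb E\varphi_T\ge0.15\,k\ln(1/\epsilon)$. Because $\varphi_0\le1$ and $\ln(1/\epsilon)\ge16$,
$$\mathbb E\varphi_T-\varphi_0\ge0.08\,k\ln(1/\epsilon).$$
Summing (31) over the $T$ TCs and substituting $\kappa=8\delta/\ln\Lambda$ gives (16). $\square$
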